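# Quantum gradient estimation for analytic functions without fractional queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Shao [arXiv:2407.03833] proved that the gradient of an analytic function of $d$ complex variables can be estimated to accuracy $\varepsilon$ with $\widetilde O(1/\varepsilon)$ phase queries to its real and imaginary parts. Their differentiation formula has non-integer weights, so their proof depends on the simulation of fractional queries.

We give a short, self-contained proof that has no such step. With sampling points taken from a factorization of the truncated exponential series, every weight equals one. The algorithm queries the real part once at each point, applies a Fourier transform and measures. The proof also covers binary oracles, and it removes a logarithmic factor from one term of the phase-query bound.

## 1 Introduction

A quantum computer can write all the coordinates of a gradient into the phases of a single state. Jordan [6] turned this observation into an algorithm for nearly linear functions. Gilyén, Arunachalam and Wiebe [4] combined it with high-order central differences and obtained $\widetilde O(\sqrt d/\varepsilon)$ phase queries for a class of smooth functions on $\mathbb R^d$. Zhang and Shao [11] then showed that the factor $\sqrt d$ disappears for analytic functions that can be evaluated at complex points.

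The last two algorithms place a weighted sum of function values in the phase. A phase oracle supplies each value with weight one, so non-integer weights have to be simulated. This simulation is the heaviest ingredient of the proof in [11], which is the only earlier proof we know. Here we avoid it by choosing different sampling points.

### 1.1 Main results

Write $D_r=\{z\in\mathbb C^d:\|z\|_\infty\le r\}$ and $f=f_1+if_2$ with $f_1,f_2$ real. The function is given by a binary oracle $U_f^\eta$ or by phase oracles $O^\eta_{f_1},O^\eta_{f_2}$, where $\eta$ is their accuracy (see Section 2.1).

**Problem 1.1.** Let $r,\kappa,\varepsilon>0$ and $\rho\in(0,1)$ be given. Suppose that $f$ is analytic on a neighbourhood of $D_r$, that $|f|\le\kappa$ on $D_r$, and that $g=\nabla f(0)$ is real. With probability at least $1-\rho$, output $\tilde g\in\mathbb R^d$ with $\|\tilde g-g\|_\infty\le\varepsilon$.

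In [11], $f$ is analytic on $\mathbb C^d$ and real on $\mathbb R^d$, and $\kappa$ is the maximum of $|f|$ on a closed polydisc with smallest radius $r$. Every such function is an instance of Problem 1.1. The main theorem there [11, Theorem 3.6] gives

$$O\Big(\log\frac d\rho\,\log\frac{\kappa}{\varepsilon r}\Big)\tag{1.1}$$

binary queries of accuracy $\eta=O(\varepsilon r)$, or

$$O\Big(\log\frac d\rho\,\Big[\frac1{\varepsilon r}+\log\frac{\kappa}{\varepsilon r}\cdot\log\Big(\frac1\eta\log\frac{\kappa}{\varepsilon r}\Big)\Big]\Big)\tag{1.2}$$

phase queries. We prove both bounds, the second in a slightly stronger form.

**Theorem 1.2** (Informal form of Theorem 3.4). *Problem 1.1 can be solved with the number of binary queries in (1.1), or with*

$$O\Big(\log\frac d\rho\,\Big[\frac1{\varepsilon r}+\log\frac{\kappa}{\varepsilon r}\Big]\Big)$$

*queries to the phase oracle for $f_1$ alone. None of these phase queries is fractional, controlled or inverted.*

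### 1.2 Summary of the key ideas

Jordan's algorithm needs a state whose phase at $x$ is close to a multiple of $g\cdot x$ of order $1/\varepsilon$. Fix $x$ and expand $f(\tau x)=\sum_m a_m\tau^m$, so that $a_1=g\cdot x$. One phase query at each of $\lambda_1x,\dots,\lambda_Nx$ produces the real part of

$$\sum_{k=1}^N f(\lambda_kx)=Nf(0)+\sum_{m\ge1}a_mp_m,\qquad p_m=\sum_{k=1}^N\lambda_k^m .$$

The first term is a global phase. We therefore want small numbers $\lambda_k$ with $p_1$ of order $N$ and $p_2=\dots=p_N=0$.

Taking logarithms shows that these equations say $\prod_k(1+\lambda_kz)=e^{p_1z}+O(z^{N+1})$. So the product must be the Taylor polynomial of an exponential. The exponential has no zeros, and hence its Taylor polynomial has none near the origin. This is what makes the $\lambda_k$ small.

### 1.3 Comparison with Zhang and Shao's algorithm

**Similarity.** As in [11], we restrict $f$ to complex lines and use Cauchy's inequality to get an error independent of $d$. We also read out the gradient by Jordan's algorithm followed by medians. The proof in [11] quotes that step from [4, Theorem 5.1], and we prove the case we need in Lemma 3.3.

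**Difference 1: The differentiation formula.** The formula in [11] is

$$\frac1{N\delta}\sum_{k=0}^{N-1}\omega^{-k}f(\delta\omega^kx),\qquad \omega=e^{-2\pi i/N}.$$

Its weights cancel the higher Taylor terms. In our formula the positions of the points do this. Lemma 3.1 takes the place of the orthogonality of roots of unity, at the cost of a few lines.

**Difference 2: The oracle construction.** To put its formula into the phase, [11] first shows that the sum is real and rewrites it through $f_1$ and $f_2$ with trigonometric weights. Each weight is split into an integer part and a fractional part. The fractional queries are then simulated and their errors are added up [11, Proposition 2.7 and Lemma 3.5].

The simulation is imported from [2, 5]. In the form given in [5], it block-encodes the logarithm of the oracle by singular value transformation and then applies Hamiltonian simulation. It uses controlled queries, and it is stated in [11] for functions bounded by $1/2$.

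With unit weights, all of these steps disappear, and no restriction on the range of $f$ is needed.

### 1.4 Relevant previous results

Equal-weight formulas with nodes determined by power sums go back to Chebyshev's quadrature. Danchenko [3] used prescribed power sums to approximate and differentiate analytic functions. The formulas closest to ours are the equal-weight approximations of $zf'(z)$ by Chunaev [1, Section 3.3.5] and Komarov [8], and Komarov's formula with weights $\pm1$ built from zeros of Bessel polynomials [7].

The zeros of the truncated exponential series were studied by Szegő [10], and Kuijlaars [9] connected this series with Chebyshev-type quadrature. Lemma 3.1 is thus classical in substance. The contribution of this paper is to use it in place of fractional queries.

### 1.5 Outline of the paper

Section 2 fixes the oracle model and recalls three textbook facts. Section 3 contains the whole proof, and Section 4 lists two questions.

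## 2 Preliminaries

**Notation.** We write $[d]=\{1,\dots,d\}$. In complexity bounds, $\log u$ stands for $\max\{1,\log_2u\}$.

### 2.1 Description of oracles

Let $\tilde f_1,\tilde f_2$ be fixed real functions with $|\tilde f_j-f_j|\le\eta$ on $D_r$. The binary oracle and the phase oracles are

$$U_f^\eta:|z\rangle|0\rangle\mapsto|z\rangle|\tilde f_1(z)\rangle|\tilde f_2(z)\rangle,\qquad O^\eta_{f_j}:|z\rangle\mapsto e^{i\tilde f_j(z)}|z\rangle .$$

As in [11], a call to the inverse of $U_f^\eta$ counts as a binary query. The definition of a phase oracle in [11, Definition 2.4] also requires $f_j$ to take values in $[-\pi,\pi]$. We treat both that case and the unrestricted one.

### 2.2 Standard facts

1. *Cauchy's inequality.* If $h(\tau)=\sum_m a_m\tau^m$ is analytic near the disc $|\tau|\le r$ and $|h|\le\kappa$ on that disc, then $|a_m|\le\kappa r^{-m}$. In particular, $\|g\|_\infty\le\kappa/r$ in Problem 1.1.
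2. *Nearby states.* If two unit vectors are at distance at most $\delta$, then the probabilities they give to any measurement event differ by at most $\delta$. This holds because their trace distance is at most their Euclidean distance.
3. *Hoeffding's inequality.* If each of $R$ independent trials fails with probability at most $1/3$, then at least half of them fail with probability at most $e^{-R/18}$.

### 2.3 Grid of sampling points

For a power of two $Q$, let $G_Q=\{0,1/Q,\dots,(Q-1)/Q\}$. The point $y/Q$ is stored as the basis state $|y\rangle$. For $\phi:G_Q^d\to\mathbb R$, define

$$|\phi\rangle=Q^{-d/2}\sum_{x\in G_Q^d}e^{i\phi(x)}|x\rangle .$$

## 3 Quantum equal-weight method for gradient estimation

We begin with the sampling points.

**Lemma 3.1** (Sampling points). *For $N\ge1$, define $\lambda_1,\dots,\lambda_N\in\mathbb C$ by the factorization*

$$P(z):=\sum_{n=0}^N\frac{(Nz/8)^n}{n!}=\prod_{k=1}^N(1+\lambda_kz).$$

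*Then $|\lambda_k|<1/2$ for every $k$. The power sums $p_m=\sum_k\lambda_k^m$ satisfy $p_1=N/8$ and $p_m=0$ for $2\le m\le N$.*

*Proof.* For $|z|\le2$, since $e<3$,

$$|e^{Nz/8}-P(z)|\le\sum_{n>N}\frac{(N/4)^n}{n!}\le e^{-N}\sum_{n\ge0}\frac{(eN/4)^n}{n!}=e^{(e/4-1)N}<e^{-N/4}\le|e^{Nz/8}| .$$

So $P$ has no zero with $|z|\le2$. Its zeros are the numbers $-1/\lambda_k$, and hence $|\lambda_k|<1/2$.

Near $0$ we have $P(z)=e^{Nz/8}(1+O(z^{N+1}))$. Taking logarithms gives

$$\sum_{m\ge1}\frac{(-1)^{m-1}}m\,p_mz^m=\frac{Nz}8+O(z^{N+1}),$$

and comparing coefficients gives the power sums. ∎

**Lemma 3.2** (Equal-weight formula). *Let $f$ be as in Problem 1.1 and let $0<s\le r$. For every $x\in[0,1]^d$,*

$$\Big|\frac1N\sum_{k=1}^Nf_1(\lambda_ksx)-f_1(0)-\frac s8\,g\cdot x\Big|\le\frac sr\,\kappa\,2^{-N}.$$

*Proof.* Expand $f(\tau x)=\sum_ma_m\tau^m$ for $|\tau|\le r$. Then $a_0=f(0)$, $a_1=g\cdot x$ and $|a_m|\le\kappa r^{-m}$. By Lemma 3.1,

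$$\frac1N\sum_{k=1}^Nf(\lambda_ksx)-f(0)-\frac s8\,g\cdot x=\sum_{m>N}a_ms^m\,\frac{p_m}N .$$

Here $|a_ms^m|\le\kappa s/r$ and $|p_m/N|\le2^{-m}$. Sum over $m>N$ and take real parts. ∎

The next lemma is Jordan's algorithm [6], with the robustness and median argument of [4].

**Lemma 3.3** (Fourier readout). *Let $g\in\mathbb R^d$, and let $Q\ge96\|g\|_\infty/\varepsilon$ be a power of two. Suppose that for some $\gamma\in\mathbb R$,*

$$\Big|\phi(x)-\gamma-\frac{32\pi}{\varepsilon}\,g\cdot x\Big|\le\frac16\qquad\text{for all }x\in G_Q^d .$$

*Then $O(\log(d/\rho))$ copies of $|\phi\rangle$ suffice to find $\tilde g$ with $\|\tilde g-g\|_\infty\le\varepsilon$, with probability at least $1-\rho$.*

*Proof.* Put $v=16g/\varepsilon$, so that $\|v\|_\infty\le Q/6$. Apply the inverse Fourier transform over $\mathbb Z_Q$ to each of the $d$ registers and measure. Read the $j$-th outcome modulo $Q$ as an integer $b_j\in[-Q/2,Q/2)$.

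First suppose that the phase is exactly $\psi(x)=\gamma+2\pi v\cdot x$. Then $|\psi\rangle$ is a product state. For a possible outcome $b\ne v_j$, put $t=(v_j-b)/Q$. Since $|t|\le2/3$, concavity gives $|\sin\pi t|\ge|t|$, and so

$$\Pr[b_j=b]=\Big|\frac1Q\sum_{y=0}^{Q-1}e^{2\pi ity}\Big|^2\le\frac1{Q^2\sin^2\pi t}\le\frac1{(v_j-b)^2}.$$

Hence $\Pr[|b_j-v_j|>16]\le2\sum_{m\ge16}m^{-2}\le2/15<1/6$.

The actual state $|\phi\rangle$ is within distance $\max_x|\phi(x)-\psi(x)|\le1/6$ of $|\psi\rangle$. So for each $j$, the estimate $\varepsilon b_j/16$ misses $g_j$ by more than $\varepsilon$ with probability at most $1/3$.

Repeat this on $R$ copies, where $R$ is the least odd integer with $R\ge18\ln(d/\rho)$, and let $\tilde g_j$ be the median of the $R$ estimates. By Hoeffding's inequality, $|\tilde g_j-g_j|>\varepsilon$ with probability at most $\rho/d$. A union bound over $j\in[d]$ finishes the proof. ∎

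**Theorem 3.4** (Gradient estimation). *There is an absolute constant $c>0$ with the following property. Put $K=\frac1{\varepsilon r}+\log\frac\kappa{\varepsilon r}$. Then a quantum algorithm solves Problem 1.1 using either*

1. *$O\big(\log\frac d\rho\,\log\frac\kappa{\varepsilon r}\big)$ queries to $U_f^\eta$, provided $\eta\le c\,\varepsilon r$; or*
2. *$O\big(K\log\frac d\rho\big)$ queries to $O^\eta_{f_1}$, provided $\eta\le c/K$.*

*If $f_1,f_2$ take values in $[-\pi,\pi]$ on $D_{r/2}$, then $\eta\le c\,\varepsilon r$ suffices in the second case too.*

*Proof.* If $\kappa\le\varepsilon r$, then $\|g\|_\infty\le\varepsilon$ and we output $0$. Otherwise, set

$$A=\frac{256\pi}{\varepsilon r},\qquad L=\lceil\log_2(20A\kappa)\rceil=O\Big(\log\frac\kappa{\varepsilon r}\Big),$$

and take a power of two $Q\ge96\kappa/(\varepsilon r)$. For an integer $N\ge L$ and a real number $T\ge A$, both chosen below, let $s=rA/T\le r$ and

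$$\phi(x)=\frac TN\sum_{k=1}^N\tilde f_1(\lambda_ksx).$$

Multiply the inequality of Lemma 3.2 by $T$. Since $Ts/8=32\pi/\varepsilon$ and $Ts/r=A$, we get

$$\Big|\phi(x)-Tf_1(0)-\frac{32\pi}\varepsilon\,g\cdot x\Big|\le A\kappa2^{-N}+T\eta\le\frac1{20}+T\eta .\tag{3.1}$$

So Lemma 3.3 applies whenever $T\eta\le1/20$, and it remains to prepare $|\phi\rangle$.

Start from the uniform superposition over $G_Q^d$. For each $k\in[N]$, compute $z=\lambda_ksx$ in a work register, apply the phase $e^{i(T/N)\tilde f_1(z)}$, and uncompute $z$. Only the middle operation uses the oracle.

*Binary oracle.* Take $N=L$ and $T=A$. To apply the phase, call $U_f^\eta$, apply $|u\rangle\mapsto e^{i(T/N)u}|u\rangle$ to the first output register, and undo the call. One copy of $|\phi\rangle$ costs $2L$ queries. The condition $T\eta\le1/20$ follows from $\eta\le c\,\varepsilon r$ when $c$ is small enough.

*Phase oracle.* Take $N=T=\max\{L,\lceil A\rceil\}=O(K)$. Now $T/N=1$, so the phase is one call to $O^\eta_{f_1}$. One copy of $|\phi\rangle$ costs $N$ queries. The condition $T\eta\le1/20$ follows from $\eta\le c/K$ when $c$ is small enough.

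For the last assertion, run the algorithm with $(r/2,\sqrt2\pi)$ in place of $(r,\kappa)$. Either it outputs $0$ without a query, or $\varepsilon r=O(1)$ and the new value of $K$ is $O(1/(\varepsilon r))$. ∎

**Remark 3.5** (Finite precision). The points $\lambda_ksx$ need only be computed approximately. By Cauchy's inequality, $f$ is $(2\kappa/r)$-Lipschitz on $D_{r/2}$ in the norm $\|\cdot\|_\infty$. Rounding each point within $D_{r/2}$ by at most $r/(40\kappa T)$ therefore adds at most $1/20$ to (3.1). The total is at most $3/20<1/6$, so the proof is unchanged.

**Remark 3.6** (The accuracy of the oracle). Theorem 3.4 covers both forms of phase oracle used in [11]: the exact oracles of its Problem 1.1, and the $\eta$-accurate oracles with range $[-\pi,\pi]$ of its Definition 2.4.

The statement of [11, Theorem 3.6] writes the condition $\eta=O(\varepsilon r)$ only for the binary oracle, but phase oracles need it as well. Indeed, the identity is an $\eta$-accurate phase oracle on $D_r$ for the real and imaginary parts of both functions $\pm\eta z_1/r$. Their gradients are more than $2\varepsilon$ apart when $\eta>\varepsilon r$.

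## 4 Conclusions

The gradient theorem of Zhang and Shao follows from one polynomial factorization, Cauchy's inequality and Jordan's Fourier readout. We have not treated their separate results on Hessian estimation. Two questions are left open.

- When $f$ has unrestricted range and $\log(\kappa/\varepsilon r)$ is much larger than $1/(\varepsilon r)$, can the condition $\eta\le c/K$ be relaxed without increasing the number of phase queries?
- Our sampling points are complex. Can a formula with real points and integer weights remove the fractional queries from the algorithm of [4], with no loss in query complexity?
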